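\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hL}{\widehat{L}}

\title{On the Laplacian Jordan Structure and the Volume of Safe Perturbations for Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laplacians whose nonzero eigenvalues all coincide are usually compared through their largest Jordan block. We ask what the other blocks do. For a network of $N$ agents, linearized along a synchronous solution, consider the volume of the initial perturbations whose disagreement never exceeds a given tolerance. Assume that the single agent is exponentially unstable, also under weak coupling, and that some coupling strength makes it uniformly exponentially stable. We prove that, on every connected graph, the logarithm of the largest volume attainable with nonnegative weights and bounded input strength lies between $-Cq$ and $CN-cq$. Here $q$ is the least sum of the squared Jordan block sizes among the Laplacians on the graph with coinciding nonzero eigenvalues, and $c,C>0$ do not depend on the graph. A spanning tree gives the lower bound, while the upper bound covers every spectrum. It follows that the mean radius of this set of perturbations can be kept bounded below on cubic lattices exactly in dimension at least three, and on banded networks exactly when the bandwidth is at least of order $\sqrt N$. We also determine all Jordan structures of banded Laplacians with coinciding nonzero eigenvalues.
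\end{abstract}

\section{Introduction}\label{intro}
Let $G$ be a connected undirected graph on the nodes $1,\dots,N$, $N\ge2$, whose edges are the links that a network is allowed to use. By a \emph{Laplacian on $G$} we mean a matrix $L\in\R^{N\times N}$ with $L\ones=0$ such that, for $i\ne j$, $L_{ij}\le0$, and $L_{ij}=0$ when $ij$ is not an edge. Symmetry is not required, and edges may be left unused. We study the network
\begin{equation}\label{Network}
\dot x_i=f(x_i)-\sum_{j=1}^N L_{ij}Ex_j,\qquad x_i\in\R^n,\quad i=1,\dots,N,
\end{equation}
where $f$ is $C^1$ and $E\in\R^{n\times n}$. Fix a bounded solution $\bar x(t)$, $t\ge 0$, of $\dot x=f(x)$, and put $F(t)=Df(\bar x(t))$. The linearization of \eqref{Network} along $(\bar x,\dots,\bar x)$ is
\begin{equation}\label{Lin}
\dot y=\bigl(I_N\otimes F(t)-L\otimes E\bigr)y .
\end{equation}
Its transversal stability is decided by the master stability equation $\dot v=(F(t)-\eta E)v$, with $\eta$ running over the nonzero eigenvalues of $L$; see \cite{PC,NM}. We write $Z_\eta(t,s)$ for the transition matrix of this equation.

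Following Nishikawa and Motter \cite{NM}, and normalizing, we call $L$ \emph{optimal} if its spectrum is $\{0,1,\dots,1\}$. The \emph{type} of an optimal Laplacian is the list $d_1\ge d_2\ge\cdots$ of the sizes of its Jordan blocks for the eigenvalue $1$. This is a partition of $N-1$, which we pad with zeros when convenient.

The largest size $d_1$ is the sensitivity index of Fish and Sun \cite{FS}. Dieci, Elia and Pugliese \cite{DEP} minimized it over tridiagonal and banded Laplacians in order to shorten the transient, and in one of their experiments they noticed that a wider band also enlarges the basin of attraction. Their minimizers $S^b_{k,N}$ consist of a small core followed by $2b$ long chains. This suggests our question: \emph{what do the remaining sizes $d_2,d_3,\dots$ control, and how small can they be made?} We will see that they control a volume.

\subsection{Safe perturbations}
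Below, $|\cdot|$ is the Euclidean norm.

\begin{definition}
An initial value $y(0)$ for \eqref{Lin} is \emph{safe} if $|y_i(t)-y_j(t)|\le1$ for all $i,j$ and all $t\ge0$. Fix a node $o$. We let $V(L)\in[0,1]$ be the volume of the set of safe initial values with $y_o(0)=0$, normalized so that a product of unit balls of $\R^n$ has volume $1$. The \emph{mean radius} is
$$\rho(L)=V(L)^{1/(n(N-1))}.$$
\end{definition}

Adding one vector to all the $y_i(0)$ does not change the differences $y_i(t)-y_j(t)$, and changing $o$ preserves volume, so $V(L)$ does not depend on $o$. The number $V(L)$ is a local counterpart of the basin volume of \cite{WSG,Menck}. One may read $-\log_2\rho(L)$ as the average number of extra bits of accuracy, per state variable, with which the network has to be initialized if it is never to exceed the tolerance.

We will use two hypotheses on the agent.
\begin{itemize}
\item[(S)] There are $\lambda,K,\alpha>0$ such that $\|Z_\lambda(t,s)\|\le Ke^{-\alpha(t-s)}$ for $t\ge s\ge0$.
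\item[(U)] There are $\delta,a_0,a>0$ such that $\|Z_\eta(t,0)\|\ge a_0e^{at}$ for $t\ge0$ and all $\eta\in\C$ with $|\eta|\le\delta$.
\end{itemize}

\begin{remark}
Hypothesis (S) is the one under which the transient is estimated in \cite{DEP}. Hypothesis (U) holds whenever the exponential dichotomy spectrum of $\dot v=F(t)v$ has a spectral interval inside $(0,\infty)$. Indeed, for $a>0$ just to the left of that interval, $\dot v=(F(t)-aI)v$ has a dichotomy with a nontrivial unstable part, and this survives small bounded perturbations with uniform constants \cite[Lecture 4]{Coppel}. In particular, (U) holds for a chaotic trajectory whose largest and zero Lyapunov exponents lie in different spectral intervals.
\end{remark}

\subsection{The results}
Define
$$q(G)=\min\Bigl\{\sum_i d_i^2:\ d\text{ is the type of an optimal Laplacian on }G\Bigr\}.$$
Assume (S) and (U), and fix a bound $\kappa\ge\lambda$ for the input strengths $L_{ii}$. Our main result, which combines Theorems \ref{thm:trees}, \ref{thm:lower} and \ref{thm:upper}, is
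\begin{equation}\label{Main}
-C\,q(G)\ \le\ \sup_L\ \log V(L)\ \le\ CN-c\,q(G).
\end{equation}
The supremum is over \emph{all} Laplacians on $G$ with $L_{ii}\le\kappa$, whatever their eigenvalues. Here and below, $c$ and $C$ are positive constants that may change from line to line. They depend on $F$, $E$, $\kappa$ and the constants in (S) and (U), but not on $N$, $G$ or $L$. Thus, although Jordan blocks can be destroyed by arbitrarily small perturbations of a matrix, the number $q(G)$ limits diagonalizable networks as well.

Section \ref{Jordan} shows that spanning trees give the smallest Jordan structures on any graph, and estimates $q(G)$. Section \ref{Band} lists all the types that occur with bandwidth $b$. Section \ref{Volume} proves \eqref{Main}, and Section \ref{Appl} applies it to banded networks and to lattices.

\section{Laplacians with $\lambda_2=\dots=\lambda_N=1$ on a given graph}\label{Jordan}
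Let $T$ be a spanning tree of $G$ with root $o$. Write $p(v)$ for the parent of $v$, with $p(o)=o$. The \emph{height} $h(v)$ of $v\ne o$ is the number of nodes on a longest path that starts at $v$ and moves away from the root, so leaves have height $1$. Let $L_T$ be the Laplacian whose $v$-th row is $e_v^T-e_{p(v)}^T$. It is triangular after a reordering of the nodes, and hence optimal \cite{NM}.

The type of $L_T$ is read from the heights in a known way; cf.\ \cite{CT}. Every optimal $L$ of type $d$ satisfies
\begin{equation}\label{Ranks}
\rank(I-L)^r=1+\sum_i\max\{d_i-r,0\},\qquad r\ge0 .
\end{equation}
The rank of $(I-L_T)^r$ is the size of the image of $p^r$, which consists of $o$ and the nodes of height greater than $r$. Therefore
\begin{equation}\label{Heights}
\#\{v\ne o:h(v)=r\}=\#\{i:d_i\ge r\}\quad(r\ge1),\qquad \sum_{v\ne o}h(v)=\sum_i\frac{d_i(d_i+1)}2 .
\end{equation}
A path to the root meets each height at most once. By \eqref{Heights}, it follows that
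\begin{equation}\label{Paths}
\text{a union of $k$ paths to the root has at most $d_1+\dots+d_k$ edges.}
\end{equation}

We first show that cycles and unequal weights never improve the Jordan structure.

\begin{theorem}\label{thm:trees}
For every optimal Laplacian $L$ on $G$ there is a rooted spanning tree $T$ of $G$ such that
$$\rank(I-L_T)^r\le\rank(I-L)^r\qquad\text{for all } r\ge0 .$$
Passing from $L$ to $L_T$ does not increase $\sum_id_i^2$, nor any of the sums $d_1+\dots+d_k$. In particular, $q(G)$ is attained by a spanning tree.
\end{theorem}

\begin{proof}
Put $A=I-L$ and $m=d_1$, so that $A^m=\ones w^T$ with $w\ne0$. Choose $o$ with $w_o\ne0$. We construct sets of nodes $\{o\}=S_m\subseteq S_{m-1}\subseteq\dots\subseteq S_0$ with two properties:
\begin{itemize}
\item[(a)] the columns of $A^r$ indexed by $S_r$ are independent, and their span contains $\ones$;
\item[(b)] for $r<m$, $S_r$ lies in the set $S_{r+1}^+$ formed by $S_{r+1}$ and its neighbors in $G$.
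\end{itemize}
Property (a) holds for $r=m$. Suppose that it holds for $r+1$. The columns of $A^r$ indexed by $S_{r+1}$ are independent, because their images under $A$ are. Extend them to a maximal independent family among the columns of $A^r$ indexed by $S_{r+1}^+$, and let $S_r$ be its index set. We have $\ones=A^{r+1}x=A^r(Ax)$ for some $x$ supported in $S_{r+1}$, and $Ax$ is supported in $S_{r+1}^+$. Hence (a) holds for $r$.

Since $\ones$ has no zero entry, (a) forces $S_0$ to contain every node. Using (b), give each $v\in S_r\setminus S_{r+1}$ a parent among its neighbors in $S_{r+1}$. This defines a spanning tree with $p(S_r)\subseteq S_{r+1}$. For $r\le m$ the image of $p^r$ lies in $S_r$, and $|S_r|\le\rank A^r$. For $r>m$ both ranks are $1$.

The remaining claims follow from \eqref{Ranks}, which gives
$$\sum_i\frac{d_i(d_i+1)}2=\sum_{r\ge0}(\rank A^r-1),\qquad d_1+\dots+d_k=\min_{r\ge0}\,(kr+\rank A^r-1).$$
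\end{proof}

Next we express $q(G)$, up to a constant factor, through distances in $G$. For $1\le M\le N-1$, let $\ell_M$ be the largest integer such that $G$ has $M+1$ nodes at pairwise distance at least $\ell_M$. Thus $\ell_1$ is the diameter and $\ell_{N-1}=1$. We will use Hardy's inequality \cite[Theorem 326]{HLP}: for nonnegative numbers $u_i$,
\begin{equation}\label{Hardy}
\sum_{M\ge1}\Bigl(\frac{u_1+\dots+u_M}{M}\Bigr)^2\le4\sum_{i\ge1}u_i^2 .
\end{equation}

\begin{theorem}\label{thm:packing}
For every connected graph $G$,
$$\frac1{16}\sum_{M=1}^{N-1}\ell_M^2\ \le\ q(G)\ \le\ 22\sum_{M=1}^{N-1}\ell_M^2 .$$
\end{theorem}

\begin{proof}
Take a tree of type $d$ attaining $q(G)$, and $M+1$ nodes at pairwise distance at least $\ell_M$ in $G$. Regard the union of their paths to the root as a metric tree with edges of unit length. In this tree, the open balls of radius $\ell_M/2$ about the chosen nodes are disjoint, and each has total length at least $\ell_M/2$. By \eqref{Paths}, $(M+1)\ell_M/2\le d_1+\dots+d_{M+1}$. Now \eqref{Hardy} gives the first inequality.

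For the second, we grow a tree along finer and finer nets, a standard device in metric geometry. Fix a node $o$ and an integer $J\ge0$ with $2^J\ge\ell_1$. For $0\le j\le J$, let $Y_j$ be a maximal set containing $o$ with pairwise distances greater than $2^{j-1}$. Every node is within $2^{j-1}$ of $Y_j$, and $Y_0$ contains all nodes.

Start with $U_J=\{o\}$ and perform the stages $j=J,\dots,0$. At the start of stage $j$, every node is within $2^j$ of $U_j$. Let each node outside $U_j$ point to a neighbor closer to $U_j$. Follow the pointers from each node of $Y_j$ until $U_j$ is reached, add these paths to the tree, and call the new node set $U_{j-1}$. Since $U_{j-1}\supseteq Y_j$, the next stage can start, and the final tree is spanning.

Stage $j$ adds at most $2^j(|Y_j|-1)$ nodes. A path moving away from the root, and starting at one of them, contains only nodes of stages $i\le j$, and at most $2^i$ of stage $i$. So these nodes have height at most $2^{j+1}$. Also, $2^j<2\ell_M$ whenever $M\le|Y_j|-1$. By \eqref{Heights},
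$$q(G)\le2\sum_{v\ne o}h(v)\le4\sum_j4^j(|Y_j|-1)\le4\sum_M\ \sum_{j:\,2^j<2\ell_M}4^j\le\frac{64}3\sum_M\ell_M^2 .$$
\end{proof}

\section{Bandwidth $b$ Laplacians with $\lambda_2=\dots=\lambda_N=1$}\label{Band}
For $1\le b\le N-1$, let $G_{N,b}$ be the graph in which $i$ and $j$ are adjacent when $0<|i-j|\le b$. The Laplacians on $G_{N,b}$ are those of bandwidth at most $b$. For these, one inequality describes all possible Jordan structures.

\begin{theorem}\label{thm:band}
A partition $d$ of $N-1$ is the type of an optimal Laplacian on $G_{N,b}$ if and only if
\begin{equation}\label{Criterion}
b\,(d_1+d_2)\ge N-1 .
\end{equation}
Every such type is realized by a spanning tree.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:trees}, it is enough to prove necessity for trees. The paths from the nodes $1$ and $N$ to the root together connect $1$ to $N$, so their union has at least $(N-1)/b$ edges. Now use \eqref{Paths}.

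Conversely, assume \eqref{Criterion} and put $s=d_1+d_2$. We build a tree of type $d$ on $N$ of the positions $0,1,\dots,bs$, using edges of length at most $b$. This suffices, because renumbering the used positions in increasing order does not lengthen any edge. By a \emph{chain} we mean a path directed away from the root, and its first node is its \emph{top}.

Place the root at $bd_1$. The multiples of $b$ on its left and on its right form two chains, with $d_1$ and $d_2$ nodes. Every other position has the form $bi+j$, with $0\le i<s$ and $1\le j<b$. Its \emph{anchor} is whichever of $bi$ and $b(i+1)$ is nearer to the root. Its \emph{level} is $i+1$ if $i<d_1$, and $s-i$ otherwise. The anchor is either the root or a node whose height is the level plus one. Hence a new chain can be hung from the anchor of its top without changing any existing height, provided that its number of nodes is at most the level of its top. By \eqref{Heights}, it remains to place disjoint chains with $d_3,d_4,\dots$ nodes in this way.

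For each $j=1,\dots,b-1$, form one chain from the positions $bi+j$ with $i<d_{2j+1}$, and another from those with $i\ge s-d_{2j+2}$, omitting empty chains. Take as tops the ends nearer to the root. Their levels are $d_{2j+1}$ and $d_{2j+2}$, as required.

The positions that are still free are the $bi+j$ with $d_{2j+1}\le i<s-d_{2j+2}$. All of them have level greater than $d_{2b}$. Their number is $bs-(d_1+\dots+d_{2b})$, which is at least $\sum_{i>2b}d_i$ by \eqref{Criterion}. If $bi+j$ is free then so is $bi+b-1$, and the $i$ for which $bi+b-1$ is free form an interval. Hence consecutive free positions differ by at most $b$. List the free positions in increasing order and cut off successive runs of $d_{2b+1},d_{2b+2},\dots$ positions. These runs are the remaining chains.
\end{proof}

\begin{corollary}\label{cor:least}
Let $D=\lceil(N-1)/b\rceil$. Among the types of optimal Laplacians on $G_{N,b}$, the partition
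$$d^*=\bigl(\lceil D/2\rceil,\ \lfloor D/2\rfloor,\ 1,\dots,1\bigr)$$
(with a zero part deleted) minimizes $\sum_i d_i^2$ and all the sums $d_1+\dots+d_k$ simultaneously. In particular,
\begin{equation}\label{qBand}
q(G_{N,b})=\lceil D^2/2\rceil+N-1-D .
\end{equation}
\end{corollary}

\begin{proof}
The partition $d^*$ satisfies \eqref{Criterion}. If $d_1+d_2\ge D$ and $r\ge1$, then $\sum_i\max\{d_i-r,0\}\ge\max\{D-2r,0\}$, with equality for $d^*$. So $d^*$ minimizes all the ranks \eqref{Ranks}, and we conclude as in Theorem \ref{thm:trees}.
\end{proof}

We write $T^*$ for a spanning tree of $G_{N,b}$ of type $d^*$.

\begin{example}
Let $N=9$ and $b=2$. For the matrix $S^2_{4,9}$ of \cite{DEP}, the ranks \eqref{Ranks} are $9,5,2,1$. Its type is $(3,2,2,1)$, with $\sum d_i^2=18$. For $T^*$, take the root $5$, let $3,4,6,7$ follow $5$, let $1,2$ follow $3$, and let $8,9$ follow $7$. The type is $(2,2,1,1,1,1)$, with $\sum d_i^2=12$.
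\end{example}

\begin{remark}
For $b=1$, condition \eqref{Criterion} says that there are at most two blocks, as found in \cite{DEP}. For general $b$ it implies the bound $d_1\ge\lceil(N-1)/(2b)\rceil$ of that paper. Corollary \ref{cor:least} shows that this bound is attained with all but two of the blocks of size one.
\end{remark}

\section{The volume of the safe perturbations}\label{Volume}

\subsection{A lower bound from spanning trees}

\begin{theorem}\label{thm:lower}
Assume (S). If $T$ is a rooted tree of type $d$, then $\log V(\lambda L_T)\ge-C\sum_id_i^2$.
\end{theorem}

\begin{proof}
The differences $z_v=y_v-y_o$ satisfy $z_o=0$ and
\begin{equation}\label{TreeEq}
\dot z_v=(F(t)-\lambda E)z_v+\lambda Ez_{p(v)},\qquad v\ne o .
\end{equation}
Put $\|z\|_*=\sup_{t\ge0}e^{\alpha t/2}|z(t)|$. Variation of constants and (S) give
\begin{equation}\label{Gain}
\|z_v\|_*\le K|z_v(0)|+\frac{2K\lambda\|E\|}{\alpha}\,\|z_{p(v)}\|_* .
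\end{equation}
Choose $0<\theta\le1/2$ with $2K\lambda\|E\|\theta/\alpha\le1/4$, and suppose that
\begin{equation}\label{Box}
|z_v(0)|\le\theta^{h(v)}/(2K)\qquad\text{for all }v\ne o .
\end{equation}
We have $h(p(v))\ge h(v)+1$ unless $p(v)=o$. Induction from the root then yields $\|z_v\|_*\le\theta^{h(v)}\le1/2$, so the initial value is safe. Hence $V(\lambda L_T)\ge\prod_{v\ne o}\bigl(\theta^{h(v)}/(2K)\bigr)^n$, and \eqref{Heights} completes the proof.
\end{proof}

\subsection{An upper bound for all Laplacians}

\begin{theorem}\label{thm:upper}
Assume (U). Every Laplacian $L$ on $G$ with $L_{ii}\le\kappa$ for all $i$ satisfies $\log V(L)\le CN-c\,q(G)$.
\end{theorem}

A general $L$ has no Jordan chains to work with. Their role will be played by the singular values of the resolvent on the circle $|\eta|=\delta$. Lemma \ref{lem:A} shows that the geometry of $G$ forces these to be large, and Lemma \ref{lem:B} converts them into a loss of volume. Together with Theorem \ref{thm:packing}, the two lemmas prove Theorem \ref{thm:upper}.

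We may assume that $\delta\le\kappa$ and $V(L)>0$. We begin by choosing a Hilbert norm in which $L$ is bounded regardless of the degrees of $G$. The matrix $P=I-L/\kappa$ is stochastic. Put
$$\pi^T=\sum_{k\ge0}2^{-k-1}\ones^TP^k,\qquad\text{so that}\qquad\pi_i\ge\tfrac12,\quad\sum_i\pi_i=N,\quad\pi^TP\le2\pi^T .$$
By convexity, $P$ has norm at most $\sqrt2$ for the norm $(\sum_i\pi_i|x_i|^2)^{1/2}$. Let $\cH=\C^N/\C\ones$ carry the quotient norm $\|\cdot\|$, and let $\hL$ be the operator induced by $L$ on $\cH$. Then $\|\hL\|\le3\kappa$.

System \eqref{Lin} induces a solution operator $\Phi(t)$ on $\cH\otimes\C^n$, where the norm is $\|y\|^2=\min_{u\in\C^n}\sum_i\pi_i|y_i-u|^2$. By the definition of safety,
\begin{equation}\label{SafeNorm}
\|\Phi(t)y\|^2\le N\qquad\text{for all safe $y$ and all } t\ge0 .
\end{equation}
As $V(L)>0$, the safe vectors span the space, and so $\sup_t\|\Phi(t)\|<\infty$. If $\hL x=\eta x$, then $\Phi(t)(x\otimes u)=x\otimes Z_\eta(t,0)u$. Hence, by (U), $\hL$ has no eigenvalue in the disc $|\eta|\le\delta$.

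On this disc let $R(\eta)=(\hL-\eta)^{-1}$, with singular values $\sigma_1(\eta)\ge\dots\ge\sigma_{N-1}(\eta)$. Writing $\langle\cdot\rangle$ for the average over the circle $|\eta|=\delta$, define
$$s_i(\eta)=\max\{\log\sigma_i(\eta),0\},\qquad\Theta=\sum_{i=1}^{N-1}\langle s_i^2\rangle .$$

\begin{lemma}\label{lem:A}
$\sum_M\ell_M^2\le C(N+\Theta)$.
\end{lemma}

\begin{proof}
Fix $M$ and nodes $v_0,\dots,v_M$ at pairwise distance at least $\ell_M$. Put $r=\lceil\ell_M/2\rceil-1$. The closed balls $B_j$ of radius $r$ about the $v_j$ are disjoint. Let $\chi_j$ be the indicator vector of $B_j$, and let $\psi_i(x)=x_{v_i}-x_{v_0}$. Each $\psi_i$ is a functional on $\cH$, of norm at most $2$ because $\pi_v\ge1/2$. Define
$$H(\eta)=\bigl[-\eta\,\psi_i(R(\eta)\chi_j)\bigr]_{i,j=1}^M,\qquad g(\eta)=\det\bigl(I-H(\eta)\bigr).$$
The function $g$ is analytic near the closed disc, and $g(0)=1$. By Jensen's formula,
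\begin{equation}\label{Jensen}
\langle\log|g|\rangle\ge0 .
\end{equation}

First we show that $g$ is very small on the arc $\re\eta\le-\delta/2$, which is one third of the circle. There, $z=\kappa/(\kappa-\eta)$ satisfies $|z|\le\omega:=\kappa/(\kappa+\delta/2)<1$, and $-\eta(L-\eta)^{-1}=(1-z)\sum_{k\ge0}z^kP^k$. Hence
$$I-H(\eta)=(1-z)\sum_{k\ge0}z^k(I-H_k),\qquad H_k=\bigl[\psi_i(P^k\chi_j)\bigr]_{i,j=1}^M .$$
Row $v_i$ of $P^k$ is a probability vector supported within distance $k$ of $v_i$. So $H_k=I$ for $k\le r$, and for every $k$ the absolute row sums of $I-H_k$ are at most $3$. Bounding the determinant by the product of the absolute row sums gives
\begin{equation}\label{Small}
|g(\eta)|\le\Bigl(\frac{6\,\omega^{\ell_M/2}}{1-\omega}\Bigr)^M\qquad\text{on the arc.}
\end{equation}

Next we bound $g$ on the whole circle. Consider the principal minor of $H$ indexed by $S\subseteq\{1,\dots,M\}$. Up to the factor $(-\eta)^{|S|}$, it is the value of $\bigwedge_{i\in S}\psi_i$ on $\bigwedge_{j\in S}R(\eta)\chi_j$. By Hadamard's inequality its modulus is at most
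$$(2\delta)^{|S|}\,\sigma_1\cdots\sigma_{|S|}\prod_{j\in S}\|\chi_j\| .$$
The numbers $2\sum_{v\in B_j}\pi_v$ are at least $\max\{1,\|\chi_j\|^2\}$, and they add up to at most $2N$. By the arithmetic--geometric mean inequality, the last product is at most $(2N/M)^{M/2}$. Expanding $g$ in principal minors, we obtain
\begin{equation}\label{Large}
\log|g(\eta)|\le M\log(1+2\delta)+\frac M2\log\frac{2N}M+\sum_{i=1}^Ms_i(\eta).
\end{equation}

The right-hand side of \eqref{Large} is nonnegative. Using \eqref{Small} on the arc and \eqref{Large} elsewhere, we deduce from \eqref{Jensen} that
$$\ell_M\le C\Bigl(\log\frac{2N}M+\frac1M\sum_{i=1}^M\langle s_i\rangle\Bigr).$$
Now square and sum over $M$. The lemma follows from \eqref{Hardy}, from $\langle s_i\rangle^2\le\langle s_i^2\rangle$, and from $\sum_M\log^2(2N/M)\le N\int_0^1\log^2(2/x)\,dx$.
\end{proof}

\begin{lemma}\label{lem:B}
$\log V(L)\le CN-c\,\Theta$.
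\end{lemma}

\begin{proof}
Set
$$\beta=\sup_t\|F(t)\|+3\kappa\|E\|,\quad\tau=\frac1{2\beta},\quad\gamma=\frac{a\tau}2,\quad\Gamma=\frac{3\kappa}\delta,\quad\varepsilon=\frac{\gamma}{2\log\Gamma}.$$
The generators of $\Phi$ and of $Z_\eta$, $|\eta|\le\delta$, have norm at most $\beta$. In particular $a\le\beta$ and $\gamma\le1/4$. Let $m_s(\eta)=\#\{i:s_i(\eta)\ge s\}$.

\emph{Claim.} There is a constant $s_0$ such that, for each integer $s\ge s_0$, the inequality $\|\Phi(\tau s)\xi\|\ge e^{\gamma s}\|\xi\|$ holds on a subspace of dimension at least $\lfloor\varepsilon s\rfloor\langle m_s\rangle$.

To prove the claim, put $k=\lfloor\varepsilon s\rfloor\ge1$ and $t=\tau s$, and note that $\Gamma^k\le e^{\gamma s/2}$. Averaging over rotations, we find equally spaced points $\eta_1,\dots,\eta_k$ on the circle with $\sum_jm_s(\eta_j)\ge k\langle m_s\rangle$. The singular value decomposition of $R(\eta_j)$ provides a subspace $X_j\subseteq\cH$ of dimension $m_s(\eta_j)$ with
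\begin{equation}\label{Pseudo}
\|(\hL-\eta_j)x\|\le e^{-s}\|x\|,\qquad x\in X_j .
\end{equation}

We show that vectors from different $X_j$ cannot nearly cancel. The polynomials $\Pi_j(\zeta)=\frac1k\sum_{l=0}^{k-1}(\zeta/\eta_j)^l$ satisfy $\Pi_j(\eta_j)=1$, $\Pi_j(\eta_i)=0$ for $i\ne j$, and $\|\Pi_j(\hL)\|\le\Gamma^k$. For $x\in X_i$, \eqref{Pseudo} gives $\|(\hL^l-\eta_i^l)x\|\le l(3\kappa)^{l-1}e^{-s}\|x\|$, and therefore
$$\|\Pi_j(\hL)x-\Pi_j(\eta_i)x\|\le k\Gamma^k\delta^{-1}e^{-s}\|x\| .$$
Take any $x_i\in X_i$ and $w_i\in\C^n$. Applying $\Pi_j(\hL)\otimes I$ to $\sum_ix_i\otimes w_i$, we get
$$\|x_j\|\,|w_j|\le\Gamma^k\Bigl\|\sum_ix_i\otimes w_i\Bigr\|+k\Gamma^k\delta^{-1}e^{-s}\sum_i\|x_i\|\,|w_i| .$$
If $s_0$ is large, then $k^2\Gamma^k\delta^{-1}e^{-s}\le1/2$, and summation over $j$ yields
\begin{equation}\label{Indep}
\sum_j\|x_j\|\,|w_j|\le2k\Gamma^k\Bigl\|\sum_jx_j\otimes w_j\Bigr\| .
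\end{equation}

By (U) there are unit vectors $u_j\in\C^n$ with $|Z_{\eta_j}(t,0)u_j|\ge a_0e^{2\gamma s}$. By \eqref{Indep}, the vectors $\xi=\sum_jx_j\otimes u_j$, with $x_j\in X_j$, form a subspace of dimension $\sum_jm_s(\eta_j)$. Variation of constants and \eqref{Pseudo} give, for $s_0$ large,
$$\|\Phi(t)(x_j\otimes u_j)-x_j\otimes Z_{\eta_j}(t,0)u_j\|\le t\|E\|e^{\beta t-s}\|x_j\|=\tau s\|E\|e^{-s/2}\|x_j\|\le\|x_j\| .$$
Use \eqref{Indep} again, now with $w_j=Z_{\eta_j}(t,0)u_j$. For $s_0$ large we obtain
$$\|\Phi(t)\xi\|\ge\Bigl(\frac{a_0e^{2\gamma s}}{2k\Gamma^k}-1\Bigr)\sum_j\|x_j\|\ge e^{\gamma s}\|\xi\| .$$
None of the requirements on $s_0$ involves $N$, $G$ or $L$, so the claim is proved.

To combine the different times, define
$$W=I+\sum_{s=1}^\infty e^{-\gamma s}\,\Phi(\tau s)^*\Phi(\tau s).$$
We have $W\ge I$. By the claim and the min--max principle, for each integer $s\ge s_0$ at least $\lfloor\varepsilon s\rfloor\langle m_s\rangle$ eigenvalues of $W$ are at least $e^{\gamma s}$. Consequently,
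\begin{equation}\label{Det}
\log\det W\ge\gamma\sum_{s\ge s_0}\lfloor\varepsilon s\rfloor\langle m_s\rangle=\gamma\sum_i\Bigl\langle\sum_{s_0\le s\le s_i}\lfloor\varepsilon s\rfloor\Bigr\rangle\ge c\,\Theta-CN .
\end{equation}

The operator $W$ is real. By \eqref{SafeNorm}, the safe vectors lie in the real ellipsoid $\|W^{1/2}y\|^2\le CN$, whose volume is $(\det W)^{-1/2}$ times that of the ball $\|y\|^2\le CN$. It remains to bound the volume of this ball in the coordinates $y_i$, $i\ne o$, with $y_o=0$. We have
$$2\|y\|^2\ge\sum_i\Bigl|y_i-\frac1N\sum_jy_j\Bigr|^2 .$$
The quadratic form on the right has matrix $(I_{N-1}-\frac1N\ones\ones^T)\otimes I_n$, with determinant $N^{-n}$. So the ball has at most $N^{n/2}$ times the volume of a Euclidean ball of radius $\sqrt{2CN}$ in dimension $n(N-1)$. This is at most $e^{CN}$, and \eqref{Det} concludes the proof.
\end{proof}

This completes the proof of Theorem \ref{thm:upper}. Applying Theorem \ref{thm:lower} to a tree that attains $q(G)$, we obtain \eqref{Main}.

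\begin{remark}
The link between large resolvents and transient growth is classical \cite{TE}, and Fish and Bollt \cite{FB} use pseudospectra to assess synchronizability. For tridiagonal vehicle platoons, Herman et al.\ \cite{Herman} proved that a uniform spectral gap causes exponential growth of the $H_\infty$ norm. Such a bound concerns the worst direction, whereas Lemma \ref{lem:B} counts the amplified directions at every level of amplification. Reduced basins for optimal and non-normal networks were observed in simulations in \cite{FS,Muolo}, and the comment \cite{NMP} points out that sparsity may also be responsible. For the volume $V$, Theorem \ref{thm:upper} shows that the graph itself imposes a loss, which no choice of eigenvalues avoids when the input strengths are bounded.
\end{remark}

\begin{remark}\label{rem:nonlinear}
Both bounds have consequences for the nonlinear network \eqref{Network}. In Theorem \ref{thm:lower}, start the root at $\bar x(0)$ and put $z_v=x_v-\bar x$. Then \eqref{TreeEq} acquires a remainder, which is at most $\alpha|z_v|/(16K)$ while $|z_v|\le\epsilon_0$, for some $\epsilon_0>0$ independent of the tree. On any interval $[0,t]$ where $|z_v|\le\epsilon_0$, this adds $\|z_v\|_*/8$ to \eqref{Gain}. If \eqref{Box} is scaled by $\epsilon\le\epsilon_0$, the same induction, with continuation in $t$, gives $\|z_v\|_*\le\epsilon\theta^{h(v)}$. These initial values therefore synchronize without ever disagreeing by more than $\epsilon$.

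In the other direction, fix any $L$. Consider the $y$ with $y_o=0$ for which the solution of \eqref{Network} with $x_i(0)=\bar x(0)+\epsilon y_i$ never disagrees by more than $\epsilon$. An unsafe $y$ fails this test for all small $\epsilon$, by differentiability in the initial values. By Fatou's lemma, the upper limit of the volume of this set as $\epsilon\to0$ is at most $V(L)$. We do not claim an upper bound for the full basin of attraction, since a solution may synchronize after a large excursion.
\end{remark}

\subsection{The contribution of each Jordan block}
For trees one can say more: up to an error $O(N\log N)$, the type determines $\log V$. Let $\cK_m\subset\R^{nm}$ be the set of initial values for which the solution of
\begin{equation}\label{Chain}
\dot\zeta_j=(F(t)-\lambda E)\zeta_j+\lambda E\zeta_{j-1},\qquad j=1,\dots,m,\qquad\zeta_0=0,
\end{equation}
satisfies $|\zeta_j(t)|\le1$ for all $j$ and $t\ge0$. Write $e^{-\varphi(m)}$ for its normalized volume, and put $\varphi(0)=0$.

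\begin{theorem}\label{thm:add}
Assume (S) and (U). For every rooted tree $T$ of type $d$,
\begin{equation}\label{Add}
0\le-\log V(\lambda L_T)-\sum_i\varphi(d_i)\le n\sum_{i:\,d_i>0}d_i\log\bigl(2d_i(d_i+1)\bigr).
\end{equation}
Moreover, $cm^2-Cm\le\varphi(m)\le Cm^2$ and $0\le\varphi(m+1)-\varphi(m)\le Cm$ for $m\ge1$.
\end{theorem}

\begin{proof}
Link each $v\ne o$ that is not a leaf to one child of height $h(v)-1$. By \eqref{Heights}, this splits the nodes other than $o$ into chains with $d_1,d_2,\dots$ nodes. Let $v_1,\dots,v_m$ be one of them, and let $u=p(v_1)$. If $u=o$, put $\zeta_j=y_{v_j}-y_o$. Otherwise $h(u)>m$, so $u$ belongs to a strictly longer chain, which continues after $u$ with nodes $u_1,\dots,u_m$. In this case put $\zeta_j=y_{v_j}-y_{u_j}$. In both cases $\zeta$ solves \eqref{Chain}. If the chains are ordered by length, the change of variables from the $y_v-y_o$ to the $\zeta$'s is triangular with unit diagonal, and so it preserves volume.

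For a safe initial value, the $\zeta$'s start in $\prod_i\cK_{d_i}$. Conversely, each $y_v-y_o$ is a sum of $\zeta$'s taken from chains of distinct lengths, one from each. Since $\sum_{m\ge1}\frac1{2m(m+1)}=\frac12$, every point of $\prod_i\frac1{2d_i(d_i+1)}\cK_{d_i}$ is safe. This proves \eqref{Add}.

For a path with $m+1$ nodes, rooted at one end, the safe set lies between $\frac12\cK_m$ and $\cK_m$. Thus Theorems \ref{thm:lower} and \ref{thm:upper}, together with \eqref{qBand} for $b=1$, give the bounds on $\varphi(m)$. Finally, with $\theta$ as in \eqref{Box}, variation of constants shows that
$$\theta\cK_m\times\{|\zeta|\le1/(2K)\}\subseteq\cK_{m+1}\subseteq\cK_m\times\{|\zeta|\le1\},$$
which gives the bounds on $\varphi(m+1)-\varphi(m)$.
\end{proof}

\section{Banded networks and lattices}\label{Appl}
Throughout this section we assume (S) and (U), and fix $\kappa\ge\lambda$. Let $\rho^*(G)$ be the supremum of $\rho(L)$ over the Laplacians on $G$ with $L_{ii}\le\kappa$.

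\subsection{Banded networks}
By \eqref{qBand}, $q(G_{N,b})$ lies between two absolute multiples of $N+N^2/b^2$. So \eqref{Main} gives the following.

\begin{corollary}
With constants independent of $N$ and $b$,
$$e^{-C(1+N/b^2)}\le\rho^*(G_{N,b})\le Ce^{-cN/b^2}.$$
In particular, $\rho^*(G_{N,b})$ stays bounded away from zero as $N\to\infty$ if and only if $b/\sqrt N$ does.
\end{corollary}

We now compare $T^*$ with the matrix $S^b_{k,N}$ of \cite{DEP}. In that network the nodes $k,\dots,k+b$ form a core that receives no outside input, each node $i<k$ follows $i+b$, and each node $i>k+b$ follows $i-b$. We take the central position $k=1+\lfloor(N-b-1)/2\rfloor$ recommended there.

\begin{corollary}\label{cor:compare}
For fixed $b\ge2$ and this choice of $k$,
$$\liminf_{N\to\infty}\frac{\log\rho(\lambda S^b_{k,N})}{\log\rho(\lambda L_{T^*})}\ge b .$$
\end{corollary}

\begin{proof}
Each of the $2b$ chains of followers in $S^b_{k,N}$ has at least $m=\lfloor(N-b-1)/(2b)\rfloor$ nodes. Take $o$ in the core, and fix the initial values everywhere except at the first $m$ nodes of each chain. Two safe solutions with these values agree on the core at all times. On the first $m$ nodes of a chain, their difference therefore solves \eqref{Chain} and starts in $2\cK_m$. By Fubini's theorem,
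$$-\log V(\lambda S^b_{k,N})\ge2b\,\varphi(m)-nN\log2 .$$
On the other hand, $\lceil D/2\rceil\le m+2$, so Theorem \ref{thm:add} gives
$$0<-\log V(\lambda L_{T^*})\le2\varphi(m)+CN\log N$$
for large $N$. The result follows because $\varphi(m)$ is of order $N^2$.
\end{proof}

Thus, although the largest blocks of both networks have size $N/(2b)+O(1)$, the mean radius of $S^b_{k,N}$ is at most the power $b-o(1)$ of the mean radius of $T^*$.

\subsection{Lattices}
Let $G$ be the cubic lattice $\{1,\dots,m\}^\nu$ with nearest neighbor edges, so that $N=m^\nu$. Counting the nodes in disjoint balls, and placing nodes on a sublattice, shows that $\ell_M$ is of order $(N/M)^{1/\nu}$. By Theorem \ref{thm:packing}, $q(G)$ is of order $N^2$ for $\nu=1$, of order $N\log N$ for $\nu=2$, and of order $N$ for $\nu\ge3$. Now \eqref{Main} yields three regimes.

\begin{corollary}
For the cubic lattice, with constants that may also depend on $\nu$,
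$$
\begin{aligned}
e^{-CN}&\le\rho^*(G)\le Ce^{-cN}&&\text{if }\nu=1,\\
N^{-C}&\le\rho^*(G)\le CN^{-c}&&\text{if }\nu=2,\\
c&\le\rho^*(G)\le1&&\text{if }\nu\ge3 .
\end{aligned}
$$
\end{corollary}

\begin{example}
Take $\nu=2$ and $m$ odd. Let $T$ be the comb formed by the middle row and all the columns, rooted at the center. Its depth is the radius of $G$, so by Theorem \ref{thm:trees} its largest Jordan block is as small as possible. However, by \eqref{Heights} it has at least $2m$ blocks of size at least $(m-1)/2$. Theorem \ref{thm:add} gives $\rho(\lambda L_T)\le Ce^{-c\sqrt N}$, while the tree built in Theorem \ref{thm:packing} has mean radius at least $N^{-C}$.
\end{example}

\begin{remark}
The orders $N$, $\log N$ and $1$ of $q(G)/N$ are also those found by Bamieh et al.\ \cite{Bamieh} for the variance of noisy consensus on lattices under spatially invariant feedback. The setting here is different: the agents are unstable, the quantity is a volume, and the weights may vary from node to node.
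\end{remark}

\section{Conclusions}
We have shown that all the Jordan blocks of an optimal Laplacian have a dynamical meaning. For agents satisfying (S) and (U), a large block of size $m$ in a tree network costs a quantity of order $m^2$ in the logarithm of the volume of safe perturbations of the linearized system. On any connected graph, no Laplacian with bounded input strengths reduces the cost of the best tree by more than a constant factor, apart from a term $O(N)$. For banded networks we found every possible Jordan structure of an optimal Laplacian, and the smallest one. We have not determined the best constants in \eqref{Main}, nor whether the upper bound persists for the nonlinear network at a tolerance independent of $N$.

\begin{thebibliography}{99}

\bibitem{DEP} L. Dieci, C. Elia, and A. Pugliese, ``On the optimal Laplacian Jordan structure for synchronizability,'' arXiv:2608.07286, 2026.

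\bibitem{PC} L. M. Pecora and T. L. Carroll, ``Master stability functions for synchronized coupled systems,'' \emph{Phys. Rev. Lett.}, vol. 80, pp. 2109--2112, 1998.

\bibitem{NM} T. Nishikawa and A. E. Motter, ``Maximum performance at minimum cost in network synchronization,'' \emph{Physica D}, vol. 224, pp. 77--89, 2006.

\bibitem{FS} J. Fish and J. Sun, ``Construction, sensitivity index, and synchronization speed of optimal networks,'' arXiv:1711.11054, 2017.

\bibitem{WSG} D. A. Wiley, S. H. Strogatz, and M. Girvan, ``The size of the sync basin,'' \emph{Chaos}, vol. 16, 015103, 2006.

\bibitem{Menck} P. J. Menck, J. Heitzig, N. Marwan, and J. Kurths, ``How basin stability complements the linear-stability paradigm,'' \emph{Nature Physics}, vol. 9, pp. 89--92, 2013.

\bibitem{Coppel} W. A. Coppel, \emph{Dichotomies in Stability Theory}, Lecture Notes in Mathematics 629. Springer, 1978.

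\bibitem{CT} D. A. Cardon and B. Tuckfield, ``The Jordan canonical form for a class of zero--one matrices,'' \emph{Linear Algebra Appl.}, vol. 435, pp. 2942--2954, 2011.

\bibitem{HLP} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities}, 2nd ed. Cambridge University Press, 1952.

\bibitem{TE} L. N. Trefethen and M. Embree, \emph{Spectra and Pseudospectra}. Princeton University Press, 2005.

\bibitem{FB} J. Fish and E. M. Bollt, ``Non-normality, optimality and synchronization,'' arXiv:2202.00156, 2022.

\bibitem{Herman} I. Herman, D. Martinec, Z. Hur\'ak, and M. \v{S}ebek, ``Nonzero bound on Fiedler eigenvalue causes exponential growth of H-infinity norm of vehicular platoon,'' arXiv:1409.4605, 2014.

\bibitem{Muolo} R. Muolo, T. Carletti, J. P. Gleeson, and M. Asllani, ``Synchronization dynamics in non-normal networks: the trade-off for optimality,'' arXiv:2012.02145, 2020.

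\bibitem{NMP} T. Nishikawa, A. E. Motter, and L. M. Pecora, ``Comment on `Synchronization dynamics in non-normal networks: the trade-off for optimality','' arXiv:2110.14069, 2021.

\bibitem{Bamieh} B. Bamieh, M. R. Jovanovi\'c, P. Mitra, and S. Patterson, ``Coherence in large-scale networks: dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Automat. Control}, vol. 57, pp. 2235--2249, 2012.

\end{thebibliography}
\end{document}
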